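# A Relative Suboptimality Bound with Sharp Horizon Exponent for Parallel Inexact MPC under Two-Sided Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the suboptimality of linear model predictive control when the horizon is split among parallel workers that stop at a finite tolerance. The plant is time invariant, the terminal cost and set come from the LQR, and the initial state has a given feasibility margin. Suppose that every constrained quantity is limited from both sides and that the terminal set is bounded. Then a small tolerance $\epsilon$ per stage, a proportional tightening, and a feedback correction give a feasible prediction that costs at most $(1+c\epsilon N^d)^2$ times the optimum. The constant $c$ depends on the problem data and the margin, but not on the horizon $N$ or on the state, which may be arbitrarily large. The exponent $d$ is determined by the Jordan blocks of the unit-circle zeros of the constraints. The factor $N^d$ disappears once $N$ exceeds a fixed multiple of the shortest feasible horizon. Examples show that the exponent is optimal for every list of block sizes, and that a single one-sided constraint can force an exponentially small tightening.

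## I. Introduction

Model Predictive Control (MPC) enforces constraints by solving an optimization problem at every sample. In real time the solver has to stop early, and its output must still be certified. A common remedy is to tighten the constraints by an amount that absorbs the solver error. The certificate then depends on how much performance the tightening costs.

Ferranti and Keviczky [1] studied this question for a Dual Fast Gradient (DFG) method with one worker per prediction stage. Their main result, [1, Theorem 2], bounds the cost of a feasible prediction by
$$V^*+2\sum_{t=0}^N\mathcal R_t\sqrt{p_t}\Big(\epsilon_t+2\|C_t\|_\infty\sum_{j=0}^{t-1}\|A^j\|\epsilon_{z_{t-j}}\Big).\tag{1}$$
Here $V^*$ is the optimal cost, and stage $t$ has $p_t$ constraints with state matrix $C_t$, tightening $\epsilon_t$, and consensus tolerance $\epsilon_{z_t}$. The multiplier bound $\mathcal R_t$ is computed from a strictly feasible point. The bound (1) is additive, changes with the state, and amplifies the tolerances exponentially in $N$ if $A$ has an eigenvalue outside the unit disc.

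**Contribution.** We replace (1) by a relative bound, for a scheme that corrects the local solutions by feedback. For a state with feasibility margin $\sigma$, and $\epsilon$ below a fixed multiple of $\sigma$, Theorem 2 bounds the cost by
$$(1+c\,\Theta\epsilon/\sigma)^2V^*,$$
where $\Theta^2$ is the cost ratio between the problem with margin $\sigma/2$ and the original one. This holds for all polyhedral constraints with the origin in their interior. Our main work is to bound $\Theta$ uniformly in the state when the constraints are two-sided and the terminal set is bounded.

- At every horizon, $\Theta\le c_\sigma N^d$. The exponent $d$ is the difference between the largest and the smallest size among the Jordan blocks of size at least two at the unit-circle zeros of the constraints.
- If $N$ is at least a fixed multiple of the shortest feasible horizon, $\Theta$ is at most polylogarithmic in $1/\sigma$. One tolerance, chosen offline, then gives a prescribed relative accuracy for all such horizons and all states with margin $\sigma$.

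We also prove that the exponent $d$ cannot be lowered, that the dependence on $\sigma$ in the second case is optimal up to logarithms, and that two-sidedness cannot be dropped.

**Related work.** Time splitting is taken from [2]. Tightening for inexact dual solvers is chosen offline in [3] and adaptively in [1], [4], through multiplier bounds for the problem at hand. Giselsson and Rantzer [5] use the same relative tightening as we do. They point out that its cost is hard to bound in advance, and they reduce it online until a test is passed. Köhler, Müller, and Allgöwer [6] are closest to our scheme. The feedback correction, and the description of the solver by its accuracy alone, are their ideas.

Jiang et al. [7] obtain a relative closed-loop bound for a parallel method, assuming a control invariant state constraint set. Their constants come from the parametric program of the given horizon. The infinite-horizon method in [8] has a rate that depends on the distance to an optimal multiplier. To our knowledge, no earlier bound on the relative cost of tightening is uniform both in the horizon and over an unbounded set of states. The qualitative role of constraint zeros in stabilization is developed in [9].

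**Outline.** Section II states the problem, and Section III describes the solver and the correction. Section IV estimates the cost of a margin. Section V contains the main theorem, and Section VI examines its sharpness. Section VII concludes. Longer proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x^TPx$, and $\mathbf 1$ is a vector of ones. For a sequence, $\|y\|_p$ is the $\ell_p$ norm of $t\mapsto\|y_t\|$, and $\Delta$ is the forward difference. The constants $c,c_1,\dots$, and those in $\lesssim$ and $O(\cdot)$, depend only on the problem data $A,B,Q,R,G,G_f$. Any further dependence is shown by a subscript.

## II. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m.\tag{2}$$
Write $y_t=(x_t,u_t)$ for $t<N$ and $y_N=x_N$. A *trajectory* is a sequence that satisfies (2). The constraints are polyhedral with the origin in their interior. We normalize them as $Gy_t=Cx_t+Du_t\le\mathbf 1$ and $x_N\in\mathcal X_f=\{x:G_fx\le\mathbf 1\}$, and stack them as $\mathbf Gy\le\mathbf 1$. The cost is
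$$J(y)=\tfrac12\sum_{t<N}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)+\tfrac12\|x_N\|_P^2,$$
with $Q\succeq0$ and $R\succ0$. The following two assumptions hold throughout.

**Assumption 1.** $P\succ0$ solves the algebraic Riccati equation of $(A,B,Q,R)$, and its gain $K$ makes $A_K=A+BK$ Schur stable.

**Assumption 2.** If $x\in\mathcal X_f$, then $(C+DK)x\le\mathbf 1$ and $A_Kx\in\mathcal X_f$.

For $s\in[0,1)$, a trajectory has *margin* $s$ if $\mathbf Gy\le(1-s)\mathbf 1$. Let $V_s$ be the least cost of such a trajectory with $x_0=x$. The state $x$ has margin $s$ if $V_s<\infty$. The MPC problem has the value $V^*=V_0$, and $N_{\min}(x)$ is its shortest feasible horizon.

With $v_t=u_t-Kx_t$ and $W=R+B^TPB$, the Riccati equation gives, on trajectories,
$$2J(y)=\|x_0\|_P^2+\sum_{t<N}\|v_t\|_W^2.\tag{3}$$
Thus $u=Kx$ is optimal in $\mathcal X_f$, and only $x\notin\mathcal X_f$ is of interest. For these states,
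$$1\lesssim\|x\|\lesssim\sqrt{V^*}.\tag{4}$$

### A. Parallelization

Worker $\Pi_t$ owns $y_t$. Its mismatch with the next worker is
$$r_t(y)=x_{t+1}-Ax_t-Bu_t.$$
We make the local costs strongly convex by the familiar device of adding telescoping terms. Let $S-A_K^TSA_K=I$, and define
$$2F(y)=\|x_0\|^2_{P-\rho S}+\sum_{t<N}\Big[\|v_t\|_W^2+\rho\|x_t\|_S^2-\rho\|Ax_t+Bu_t\|_S^2\Big]+\rho\|x_N\|_S^2.\tag{5}$$
The bracket equals $\|v\|_W^2+\rho(\|x\|^2-2x^TA_K^TSBv-\|Bv\|_S^2)$. Fix $\rho>0$ so small that this form and $P-\rho S$ are positive definite. Then $\|y\|_2^2\lesssim F(y)\lesssim\|y\|_2^2$ for every sequence, and $F=J$ on trajectories by (3). Given a tightening $\gamma$, the workers address
$$V_\gamma=\min_{y:\,x_0=x}F(y)\quad\text{s.t.}\quad r(y)=0,\quad\mathbf Gy\le(1-\gamma)\mathbf 1.\tag{6}$$

### B. Overview and terminology

An *$\epsilon$-solution* of (6) is a sequence $\bar y$ with $\bar x_0=x$ and
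$$\|r(\bar y)\|_\infty\le\epsilon,\qquad\mathbf G\bar y\le(1-\gamma+\epsilon)\mathbf 1,\qquad F(\bar y)\le(1+\epsilon)V_\gamma.$$
Each stage may use the whole tolerance. The *consolidation* $\hat y$ of a sequence $y$ is
$$\hat y_t=y_t+(e_t,Ke_t),\qquad e_{t+1}=A_Ke_t-r_t(y),\qquad e_0=0,\tag{7}$$
with $\hat x_N=x_N+e_N$. The scheme computes an $\epsilon$-solution and consolidates it. Unlike the open-loop simulation in [1], (7) uses feedback, as in [6]. It leaves the first input unchanged.

## III. Subproblem Solution

### A. Consolidated prediction

**Lemma 1.** The consolidation $\hat y$ is a trajectory from the same initial state as $y$, and
$$\|\hat y_t-y_t\|\lesssim\max_{j<t}\|r_j(y)\|,\qquad\|\hat y-y\|_2\lesssim\|r(y)\|_2\lesssim\|y\|_2.$$
In particular, there is $c_1$ such that, for $\gamma=c_1\epsilon$, the consolidation of every $\epsilon$-solution has margin $\gamma/2$.

*Proof:* Substitution gives $r(\hat y)=0$. The bounds follow from $e_t=-\sum_{j<t}A_K^{t-1-j}r_j$ and $\sum_j\|A_K^j\|<\infty$. For an $\epsilon$-solution they give $\mathbf G\hat y\le(1-\gamma+O(\epsilon))\mathbf 1$. ∎

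### B. Parallel dual fast gradient method

Let $h(y)=(r(y),\mathbf Gy-(1-\gamma)\mathbf 1)$ and $\mathcal L(y,\mu)=F(y)+\mu^Th(y)$, where $\mu=(\nu,\lambda)$. Let $[\cdot]_+$ be the projection onto $\mathcal M=\{\mu:\lambda\ge0\}$. The dual function is $\psi(\mu)=\min_{y:\,x_0=x}\mathcal L(y,\mu)$. Its gradient has a Lipschitz constant $L\lesssim1$, since $F$ is uniformly strongly convex and the linear part of $h$ has norm $O(1)$.

**Algorithm 1** (parallel DFG). Set $\mu^0=0$. For $i=0,\dots,k$:

1. Compute $y^i=\arg\min_{y:\,x_0=x}\mathcal L(y,\mu^i)$ and $h^i=h(y^i)$.
2. Set $\hat\mu^i=[\mu^i+h^i/L]_+$.
3. Set $\mu^{i+1}=\frac{i+1}{i+3}\hat\mu^i+\frac2{i+3}\big[\sum_{j\le i}\frac{j+1}{2L}h^j\big]_+$.

Return $\bar y=a_k^{-1}\sum_{i\le k}\frac{i+1}2y^i$, where $a_k=(k+1)(k+2)/4$.

All steps separate over the workers. In each iteration, $\Pi_t$ needs only $\nu_{t-1}$ and $x_{t+1}$ from its neighbors. The following estimate is standard.

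**Theorem 1** ([10], see also [4]). If $\mu^*$ is an optimal multiplier of (6), then $F(\bar y)\le V_\gamma$ and $\|[h(\bar y)]_+\|_2\le8L\|\mu^*\|_2/(k+1)^2$.

*Proof:* For a concave $\psi$ with $L$-Lipschitz gradient, [10, Theorem 2] states that
$$a_k\psi(\hat\mu^k)\ge\max_{\mu\in\mathcal M}\Big\{\sum_{i\le k}\tfrac{i+1}2\big[\psi(\mu^i)+\nabla\psi(\mu^i)^T(\mu-\mu^i)\big]-\tfrac L2\|\mu\|_2^2\Big\}.$$
The square bracket equals $\mathcal L(y^i,\mu)$. With $\varrho=\|[h(\bar y)]_+\|_2$, convexity and weak duality give $V_\gamma\ge F(\bar y)+a_k\varrho^2/(2L)$. Combine this with $F(\bar y)\ge V_\gamma-\|\mu^*\|_2\varrho$. ∎

### C. Upper bound on the multipliers

**Lemma 2.** Let $x\notin\mathcal X_f$ have margin $\sigma\in(0,\frac12]$, and let $0\le\gamma\le\sigma/4$. Every optimal multiplier of (6) satisfies
$$\|\mu^*\|_1\lesssim\sigma^{-1}\sqrt{V_\gamma V_{\sigma/2}}.$$

*Proof:* See Appendix I. ∎

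## IV. The Cost of a Feasibility Margin

This section compares $V_{\sigma/2}$ with $V^*$ under the following assumption.

**Assumption 3** (two-sided constraints). The sets $\{Gy:Gy\le\mathbf 1\}$ and $\mathcal X_f$ are bounded.

*Remark 1.* Upper and lower limits on any selection of inputs, states, or outputs are two-sided. The limits need not be symmetric, and the admissible states and inputs need not be bounded.

### A. Zeros of the constraints

We recall some geometric control theory [11, Ch. 7]. Let $\mathcal V$ be the subspace of states from which the output $Gy_t$ can be kept at zero for $n$ steps, or equivalently forever. There is a gain $K_0$ such that $A_0=A+BK_0$ leaves $\mathcal V$ invariant and $(C+DK_0)\mathcal V=0$. Put
$$\mathcal U_0=\{u:Du=0,\ Bu\in\mathcal V\},\qquad\mathcal R=\sum_{j\ge0}A_0^jB\,\mathcal U_0.$$
By pole placement with inputs in $\mathcal U_0$, we choose $K_0$ so that $A_0$ is nilpotent on $\mathcal R$. The map induced by $A_0$ on $\mathcal V/\mathcal R$ does not depend on $K_0$. Its eigenvalues are the invariant zeros of $(A,B,C,D)$.

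Split $\mathcal V=\mathcal V_s\oplus\mathcal V_c\oplus\mathcal V_u$ according to the eigenvalues of $A_0$ inside, on, and outside the unit circle. Note that $\mathcal R\subseteq\mathcal V_s$. Let $\pi_s,\pi_c,\pi_u,\pi_\perp$ be the projections associated with $\mathbb R^n=\mathcal V_s\oplus\mathcal V_c\oplus\mathcal V_u\oplus\mathcal V^\perp$.

Let the Jordan blocks of $A_0$ on $\mathcal V_c$ have sizes $n_i$ and eigenvalues $\omega_i$. Define
$$\bar n=\max_in_i,\qquad d=\bar n-\min\{n_i:n_i\ge2\}.$$
We set $\bar n=0$ if there is no block, and $d=0$ if there is no block of size at least two. For bounded input constraints alone, these are the unit-circle blocks of $A$.

In a rescaled Jordan basis that is closed under conjugation, $\pi_cx$ has coordinates $\eta_{ij}(x)$, $1\le j\le n_i$. The map $A_0$ acts by $\eta_{ij}\mapsto\omega_i(\eta_{ij}+\eta_{i,j-1})$, with $\eta_{i0}=0$. Define
$$\tau_i(x)=\max\Big\{1,\max_j|\eta_{ij}(x)|^{1/j}\Big\},\qquad\Omega(x)=\|x\|+\sum_i\tau_i(x)^{n_i+1/2}.$$
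The number $\tau_i$ is the time scale of block $i$. Let $\tau$ be the largest $\tau_i$, and let $\tau'$ be the largest with $n_i\ge2$. For both, an empty maximum is $1$.

**Lemma 3.** Let $y$ be a bounded infinite trajectory with $\|Gy_t\|\lesssim1$, and put $\xi_t=(\pi_s+\pi_c)x_t$. Then
$$y_t=b_t+(\xi_t,K_0\xi_t+w_t),\qquad\xi_{t+1}=A_0\xi_t+Bw_t+\delta_t,\tag{8}$$
where $w_t\in\mathcal U_0$, $Gb_t=Gy_t$, $\delta_t=-r_t(b)\in\mathcal V_s\oplus\mathcal V_c$, and $\|b_t\|+\|\delta_t\|\lesssim1$. Moreover, every solution in $\mathcal V_s\oplus\mathcal V_c$ of the recursion in (8), with $w_t\in\mathcal U_0$ and $\|\delta_t\|\lesssim1$, satisfies
$$\tau_i(\xi_t)\lesssim\tau_i(\xi_{t'})+|t-t'|.\tag{9}$$

*Proof:* See Appendix II. ∎

### B. Lower and upper bounds on the cost

**Lemma 4.** If $x\notin\mathcal X_f$ is feasible, then $\Omega(x)\lesssim\sqrt{V^*}$ and $\tau(x)\lesssim N_{\min}(x)$.

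*Proof:* See Appendix III. ∎

**Lemma 5.** Let $x\notin\mathcal X_f$ have margin $\sigma\in(0,\frac12]$, and put $\ell=\log(2/\sigma)$. There are constants $c_*$ and $c_\sigma$ for which the following hold.

(a) For every $N$, $\sqrt{V_\sigma}\le\sqrt{V^*}+O(N^{\bar n+1/2})$.

(b) If $N\ge c_*\max\{\tau(x),\ell,\log(1+\|x\|)\}$, then $\sqrt{V_{\sigma/2}}\lesssim\Omega(x)+\ell^{\bar n+1/2}$. For $x\in\mathcal V_s\oplus\mathcal V_c$, this holds without the margin hypothesis.

(c) If $N\ge c_\sigma\max\{\tau'(x),\log(1+\|x\|)\}$, then $\sqrt{V_{\sigma/2}}\le c_\sigma(\Omega(x)+N^{3/2})$.

*Proof:* See Appendix IV. ∎

*Remark 2.* Part (b) gains margin by slowing down the large modes, which requires spare time. Part (c) needs no spare time for the blocks of size one. This is why they do not enter $d$.

## V. Suboptimality and Closed-Loop Guarantees

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $x\notin\mathcal X_f$ have margin $\sigma\in(0,\frac12]$ at horizon $N$, and let $0<\gamma=c_1\epsilon\le\sigma/4$.

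(i) The consolidation $\hat y$ of every $\epsilon$-solution is strictly feasible, and
$$V^*\le J(\hat y)\le\Big(1+c_2\frac{\Theta\epsilon}\sigma\Big)^2V^*,\qquad\Theta=\sqrt{V_{\sigma/2}/V^*}.\tag{10}$$

(ii) If Assumption 3 holds, then $\Theta=O_\sigma(N^d)$.

(iii) If Assumption 3 holds and $N\ge c_3N_{\min}(x)$, then $\Theta\lesssim\log^{\bar n+1/2}(2/\sigma)$. The condition on $N$ can be omitted if all $n_i$ are equal or there is no block.

None of the constants depends on $N$, $x$, or $\epsilon$.

*Proof:* See Appendix V. ∎

*Remark 3.* If all states and inputs are bounded, then $\mathcal V=0$, and (iii) holds at every horizon with $\bar n=0$.

*Remark 4.* Suppose that the stage constraints only confine $u$ to a polytope, $\mathcal X_f$ is bounded, and $A$ has spectral radius at most one. Then $\mathcal V_s\oplus\mathcal V_c=\mathbb R^n$. Lemmas 4 and 5(b) give $V_{1/4}\lesssim V^*$ whenever $N\ge c(1+\|x\|)$. For these horizons and $c_1\epsilon\le1/16$, part (i) gives $J(\hat y)\le(1+O(\epsilon))V^*$ for *every* $x\notin\mathcal X_f$.

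*Remark 5.* By Theorem 1 and Lemma 2, Algorithm 1 returns an $\epsilon$-solution after $O\big(\sqrt{V_{\sigma/2}/(\sigma\epsilon)}\big)$ iterations, and Lemma 5 bounds $V_{\sigma/2}$. This count does not increase with $N$, but it does grow with the state. Uniformity in the state concerns only the tolerance, the tightening, and the relative error.

We close the loop with the usual safeguard of suboptimal MPC [12].

**Algorithm 2** (MPC with fixed tightening). At the first sample, store the prediction of Theorem 2 and apply its first input. At each later sample:

1. If the state is in $\mathcal X_f$, apply $u=Kx$ and skip the other steps.
2. Shift the stored prediction and append one LQR step.
3. Run Algorithm 1 for any number of iterations and consolidate. Store the result if it is feasible and costs no more than the shifted prediction.
4. Apply the first stored input.

**Corollary 1.** If the initial state satisfies the hypotheses of Theorem 2, the nominal closed loop is recursively feasible and enters $\mathcal X_f$ in finite time. The origin is asymptotically stable, and the infinite-horizon cost obeys the upper bound in (10).

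*Proof:* The shifted prediction is feasible by Assumption 2. By the Riccati equation, the stored cost $J$ falls by at least the stage cost. Hence $2J-\|x\|^2_{P-\rho S}$, which is nonnegative, falls by at least the bracket in (5). That bracket is bounded away from zero outside $\mathcal X_f$, so the state enters $\mathcal X_f$. This set is an invariant neighborhood of the origin on which the loop is $x^+=A_Kx$. The remaining cost is $\frac12\|x\|_P^2$, which by (3) is at most the cost of the shifted prediction. Summing the decrements of $J$ proves the cost bound. ∎

## VI. Evaluation

We test Theorem 2 on three analytic examples. In each, $Q$ and $R$ are identity matrices and $\mathcal X_f$ is any bounded terminal set satisfying Assumption 2. The exact solution of (6) is an $\epsilon$-solution and equals its own consolidation. Lower bounds on $V_\gamma$ therefore limit every bound of the form (10).

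**Proposition 1** (horizon). For every list of block sizes with $d>0$, there are a plant with these sizes that satisfies Assumption 3 and a number $\sigma\in(0,\frac12]$ with the following property. For each $\gamma\in(0,\sigma]$ there is $c_\gamma>0$ such that, for all large even $N$, some state with margin $\sigma$ has
$$\sqrt{V_\gamma/V^*}\ge c_\gamma N^d.$$

**Proposition 2** (one-sided constraints). Let $Du\le\mathbf 1$ be any input constraint for which $\{Du:Du\le\mathbf 1\}$ is unbounded, for example $u\ge-1$. There is a controllable plant with three states such that, for infinitely many $N$, some state with margin $\frac12$ has
$$\sqrt{V_\gamma/V^*}\gtrsim\gamma\,2^{N/5}\quad\text{for all }\gamma\in(0,\tfrac12].$$
This remains true if only stage $t=1$ is tightened.

**Proposition 3** (margin). Consider $x^+=2x+u$ with $|u|\le1$. For small $\sigma$ and $N\ge\log_2(1/\sigma)$, the state $1-2\sigma$ has margin $\sigma$, and
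$$\frac{V_\gamma-V^*}{V^*}\gtrsim\frac\gamma{\sigma\log(1/\sigma)}\quad\text{for all }\gamma\in(0,\sigma].$$

*Proofs:* See Appendix VI. ∎

Proposition 1 shows that the exponent in (ii) is the best one that depends only on the block sizes. Proposition 2 shows that, without Assumption 3, a fixed relative accuracy may require an exponentially small tightening. Proposition 3 matches (i) and (iii) up to logarithmic factors.

## VII. Conclusions

We derived a relative suboptimality bound for time-split MPC with inexact workers. For two-sided constraints, a bounded terminal set, and a given margin, it is uniform in the state and has the optimal worst-case horizon exponent. We did not optimize the constants. The dependence on the margin in Theorem 2(ii) is not explicit, and determining it is left open.

## Appendix I. Proof of Lemma 2

Let $y^\gamma$ solve (6), and write $\mu^*=(\nu,\lambda)$. Multipliers exist because the constraints are linear. The function $\phi(s)=\sqrt{V_s}$ is nondecreasing, and it is convex because $\sqrt F$ is a norm. Duality gives $V_s\ge V_\gamma+(s-\gamma)\mathbf 1^T\lambda$. Taking the right derivative at $\gamma$,
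$$\mathbf 1^T\lambda\le2\phi(\gamma)\frac{\phi(\sigma/2)-\phi(\gamma)}{\sigma/2-\gamma}\le\frac8\sigma\phi(\gamma)\phi(\sigma/2).$$

The trajectory $y^\gamma$ minimizes $J+\lambda^T\mathbf Gy$ over all trajectories from $x$. Parametrize these by $v$. By (3), stationarity expresses $Wv_t$ as a sum of the $\lambda_j$, $j\ge t$, with matrix weights that decay geometrically in $j-t$. Hence $\|v\|_1\lesssim\|\lambda\|_1$ and $\|y^\gamma\|_1\lesssim\|x\|+\|\lambda\|_1$.

Given any $r$ with $\|r\|_\infty\le1$, the correction $z=(e_t,Ke_t)_t$ from (7) has zero initial state, mismatch $-r$, and $\|z\|_\infty\lesssim1$. Stationarity of $\mathcal L$ along $z$ gives
$$\nu^Tr=(\nabla F(y^\gamma)+\mathbf G^T\lambda)^Tz\lesssim\|x\|+\|\lambda\|_1.$$
Maximize over $r$, and use $\|x\|\lesssim V^*$ from (4). ∎

## Appendix II. Proof of Lemma 3

Let $w_t$ be the orthogonal projection of $u_t-K_0x_t$ onto $\mathcal U_0$, and let $w_t'$ be the remainder. Suppose first that $Gy_t=\dots=Gy_{t+n}=0$. Then $x_t,x_{t+1}\in\mathcal V$, so $B(u_t-K_0x_t)\in\mathcal V$ and $D(u_t-K_0x_t)=0$. Thus $\pi_\perp x_t=0$ and $w_t'=0$.

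All these quantities are linear in $(x_t,u_t,\dots,u_{t+n})$. It follows that $(\pi_\perp x_t,w_t')$ is a fixed linear function of $(Gy_t,\dots,Gy_{t+n})$, and is therefore $O(1)$.

Since $Bw_t\in\mathcal V_s$, we get $\pi_ux_{t+1}=A_0\pi_ux_t+O(1)$. The inverse of $A_0$ on $\mathcal V_u$ is stable and $x_t$ is bounded, so solving backward gives $\pi_ux_t=O(1)$. Hence
$$b_t=(x_t-\xi_t,\ K_0(x_t-\xi_t)+w_t')=O(1).$$
The other properties in (8) follow from $r(y)=0$ and $G(\xi_t,K_0\xi_t+w_t)=0$.

Finally, the rotated coordinates $g_j(t)=\omega_i^{-t}\eta_{ij}(\xi_t)$ satisfy
$$\Delta g_j=g_{j-1}+O(1),\qquad g_0=0.\tag{11}$$
Induction on $j$ gives $|g_j(t)|\lesssim(\tau_i(\xi_{t'})+|t-t'|)^j$, which is (9). ∎

## Appendix III. Proof of Lemma 4

Here and below, feasible trajectories are extended beyond $N$ by $u=Kx$. By Assumption 2 and scaling, this preserves the margin. It increases $\|y\|_2$ by at most a constant factor. Under Assumption 3, Lemma 3 applies to the extension.

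The terminal state is $O(1)$, so (9) gives $\tau(x)\lesssim N$ for every feasible horizon $N$.

The cost bound is an inequality of Landau–Kolmogorov type. Take the optimal trajectory, fix a block, and put $k=n_i$ and $f=g_k$. By (11), $\Delta^{k-j}f=g_j+O(1)$ for $0\le j\le k$. Let $p$ be the polynomial of degree below $k$ that agrees with $f$ at $0,\dots,k-1$. Since $\Delta^kf=O(1)$, we have $|f(t)-p(t)|\lesssim t^k$. With $H=k+\lceil\|f\|_2^{1/(k+1/2)}\rceil$, it follows that
$$\frac1H\sum_{t=0}^H|p(t)|^2\lesssim H^{2k}.$$

For $H\ge k$, the Gram matrices with entries $H^{-1}\sum_{t=0}^H(t/H)^{a+b}$, $0\le a,b<k$, are positive definite. They converge to the Hilbert matrix, so their inverses are uniformly bounded. The coefficients of $s\mapsto p(Hs)$ are therefore $O(H^k)$. This gives $\Delta^{k-j}f(0)=\Delta^{k-j}p(0)=O(H^j)$ for $1\le j\le k$, and so $\tau_i(x)\lesssim H$. By (4),
$$\tau_i(x)^{k+1/2}\lesssim1+\|f\|_2\lesssim\sqrt{V^*}.\qquad∎$$

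## Appendix IV. Proof of Lemma 5

We first show how to bring the unit-circle modes to rest with a small mismatch.

**Lemma 6.** For $\kappa>0$ and $\zeta_0\in\mathcal V_c$, there is a sequence $\zeta_t\in\mathcal V_c$ with $\|\zeta_{t+1}-A_0\zeta_t\|\le\kappa$ that vanishes after $O_\kappa(\tau(\zeta_0))$ steps and has
$$\|\zeta\|_2=O_\kappa\Big(\sum_i\tau_i(\zeta_0)^{n_i+1/2}\Big).$$

*Proof:* Fix a block, and put $k=n_i$ and $H=\Lambda\tau_i(\zeta_0)$, with $\Lambda\ge2n$. Fix a smooth $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
$$p(t)=\sum_{j=1}^k\binom t{k-j}\eta_{ij}(\zeta_0),\qquad f(t)=\chi(t/H)p(t).$$
As $|\eta_{ij}(\zeta_0)|\le H^j/\Lambda$, we have $|p^{(a)}|\lesssim H^{k-a}/\Lambda$ on $[0,H]$ for $0\le a\le k$. By Leibniz's rule, the same bound holds for $f^{(a)}$ on $[0,\infty)$, and hence for $\Delta^af$.

Set $\eta_{ij}(\zeta_t)=\omega_i^t\Delta^{k-j}f(t)$. The initial values are correct, because $f=p$ on $[0,k]$. The only mismatch is $\omega_i^{t+1}\Delta^kf(t)=O(1/\Lambda)$, in coordinate $j=1$. The block vanishes for $t\ge H$ and has $\ell_2$ norm $O(H^{k+1/2})$. Sum over the blocks, and take $\Lambda$ large. The sum is real by conjugate symmetry. ∎

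**Part (a).** Let $y^0$ be optimal, and let $y^\sigma$ have margin $\sigma$. Apply Lemma 3 to $y^\sigma-y^0$, whose initial state is zero. Write $\xi=\xi'+\xi''$ for the responses to $\delta$ and to $w$. By (9) and stability on $\mathcal V_s$, $\xi_t'=O(N^{\bar n})$ for $t\le N$. Since $\mathcal X_f$ is bounded, $\xi_N''=O(N^{\bar n})$ too.

As $A_0$ is nilpotent on $\mathcal R$, $\xi_N''$ depends only on the last $\min\{n,N\}$ inputs $w_t$. Replace these by the inputs of least norm that give the same $\xi_N''$, and set the earlier ones to zero. The new $w_t$ and $\xi_t''$ are $O(N^{\bar n})$. This modification of $y^\sigma$ changes neither its outputs nor its terminal state. The result has margin $\sigma$ and lies within $O(N^{\bar n+1/2})$ of $y^0$ in $\ell_2$. The triangle inequality for $\sqrt F$ proves (a).

**Part (b).** Take $b$, $\delta$, and $\xi_0$ from Lemma 3, applied to a trajectory with margin $\sigma$. If $x\in\mathcal V_s\oplus\mathcal V_c$, take instead $b=0$, $\delta=0$, and $\xi_0=x$. For a small constant $\kappa$, put
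$$s_t=\min\{1,\ \sigma((1+\kappa)^t-1)\}.$$
Then $0\le s_{t+1}-s_t\le\kappa(\sigma+s_t)$, and $s_t$ reaches $1$ at a time $T=O_\kappa(\ell)$. Define
$$z_t=(1-s_t)b_t+(\xi_t',K_0\xi_t'),\qquad\xi_{t+1}'=A_0\xi_t'+(1-s_t)\delta_t+\beta_t,\qquad\xi_0'=\xi_0.$$
Here $\beta_t=0$ for $t<T$. From time $T$ on, $\beta_t$ is the mismatch of the sequence in Lemma 6 started at $\pi_c\xi_T'$.

The sequence $z$ starts at the state $x$. With $b^x$ the state part of $b$,
$$r_t(z)=-(s_{t+1}-s_t)b^x_{t+1}+\beta_t=O(\kappa(\sigma+s_t)).$$
Since $s_t$ is nondecreasing, Lemma 1 gives $\hat z_t-z_t=O(\kappa(\sigma+s_t))$. Also $(1-s_t)(1-\sigma)\le1-\sigma-s_t/2$. For small $\kappa$, therefore,
$$G\hat z_t\le\big[1-\sigma-s_t/2+O(\kappa(\sigma+s_t))\big]\mathbf 1\le(1-\sigma/2)\mathbf 1.$$

By (9), $\tau_i(\xi_t')\lesssim\tau_i(x)+T$ for $t\le T$. The component $\pi_s\xi_T'$ is $O(1+\|x\|)$ and decays geometrically afterward. If $c_*$ is large, then $\pi_c\xi_N'=0$ and the state of $\hat z$ at time $N$ is $O(\kappa)$. For small $\kappa$ this state lies in $\frac34\mathcal X_f$. Thus $\hat z$ has margin $\sigma/2$, for a $\kappa$ that depends only on the problem data. Finally,
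$$\|\hat z\|_2\lesssim\|z\|_2\lesssim\|x\|+\sqrt T+\sum_i(\tau_i(x)+T)^{n_i+1/2}\lesssim\Omega(x)+\ell^{\bar n+1/2}.$$

**Part (c).** We average a trajectory with margin $\sigma$ against a Bochner–Fejér kernel. Let $b,\xi,\delta$ be its decomposition from Lemma 3, and let $\kappa$ be a small constant multiple of $\sigma$. We choose $c_\sigma$ last, so that every term $O_\kappa(\tau'(x)/N)$ below is at most $\kappa$.

*Averaging.* The multiplicative group generated by the $\omega_i$ is finitely generated and abelian. It therefore has a finite nonempty subset $\Gamma$ with $|\Gamma\cap\omega_i\Gamma|\ge(1-\kappa)|\Gamma|$ for all $i$. The kernel
$$\mathcal K(t)=\frac1{|\Gamma|}\Big|\sum_{\omega\in\Gamma}\omega^t\Big|^2=\sum_\omega m_\omega\omega^t$$
is nonnegative, with $m_1=1$ and $1-\kappa\le m_{\omega_i}\le1$. Put
$$\tilde b_t=\frac1N\sum_{j=0}^{N-1}\mathcal K(t-j)b_j,$$
and define $\tilde\delta_t$ in the same way. The weights sum to $1+O_\kappa(1/N)$, and shifting the summation index produces boundary terms $O_\kappa(1/N)$. Hence $\tilde b_t$ and $\tilde\delta_t$ are $O(1)$, and
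$$G\tilde b_t\le(1-\sigma+O(\kappa))\mathbf 1,\qquad r_t(\tilde b)=-\tilde\delta_t+O(\kappa).$$

*Response of the unit-circle modes.* We have $\tilde\delta_t=\sum_\omega m_\omega\omega^t\bar\delta_\omega$, where $\bar\delta_\omega=N^{-1}\sum_{j<N}\omega^{-j}\delta_j=O(1)$. Summing the first coordinate of block $i$ in (8), and using $\xi_N=O(1)$, gives
$$m_{\omega_i}\eta_{i1}(\bar\delta_{\omega_i})=-\omega_i\eta_{i1}(x)/N+O(\kappa).\tag{12}$$
For $n_i\ge2$, the right side is $O(\kappa)$.

Delete from $m_\omega\pi_c\bar\delta_\omega$ the first coordinate of each block with $\omega_i=\omega$. What remains has the form $(\omega I-A_0)\zeta^\omega$, with $\zeta^\omega=O_\kappa(1)$ in the complexification of $\mathcal V_c$. Let $N'=N-T'\ge N/2$, where $T'=O_\kappa(1)$ is fixed below. Define $\zeta_t$ as $\operatorname{Re}\sum_\omega\omega^t\zeta^\omega$ plus, in each block of size one, the coordinate $\omega_i^t(1-t/N')\eta_{i1}(x)$. Lemma 4 gives $\eta_{i1}(x)=O(N)$, so $N$ may be replaced by $N'$ in (12). Consequently,
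$$\zeta_{t+1}=A_0\zeta_t+\pi_c\tilde\delta_t+O(\kappa).$$

*End conditions.* Let $T=\lceil1/\kappa\rceil$ and $\alpha_t=\max\{0,1-t/T\}$. Let $\alpha_t'$ rise linearly from $0$ to $1$ on $[0,T]$, stay at $1$, fall linearly to $0$ on $[N'-T,N']$, and vanish afterward. Put $b'=\alpha b+\alpha'\tilde b$ and $\delta'=\alpha\delta+\alpha'\tilde\delta$. Then $r_t(b')=-\delta_t'+O(\kappa)$.

We construct $\xi'$ with $\xi_0'=\xi_0$ and $\xi_{t+1}'=A_0\xi_t'+\delta_t'+O(\kappa)$. Its stable component follows this recursion without error. Its component in $\mathcal V_c$ is defined in three phases.

1. On $[0,T]$ it follows the recursion without error. The difference $\pi_c\xi_T'-\zeta_T$ then has time scale $O_\kappa(1)$ in the blocks of size one, and $O_\kappa(\tau_i(x))$ in the others.
2. On $[T,N'-T]$ it equals $\zeta_t$ plus the sequence of Lemma 6 started at that difference. This sequence vanishes after $O_\kappa(\tau'(x))$ steps, hence before time $N'-T$.
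3. It follows the recursion without error up to time $N'$, where it is $O_\kappa(1)$ with a constant independent of $T'$. Lemma 6 then brings it to zero.

Since $N\ge c_\sigma\log(1+\|x\|)$, the stable component is $O(1)$ at time $N'$. Choose $T'$ so large that phase 3 ends by time $N$ and $\|\pi_s\xi_N'\|\le\kappa$.

The sequence $z_t=b_t'+(\xi_t',K_0\xi_t')$ starts at the state $x$ and satisfies $Gz_t\le(1-\sigma+O(\kappa))\mathbf 1$. Its mismatches and its terminal state are $O(\kappa)$, and $\|z\|_2=O_\kappa(\Omega(x)+N^{3/2})$. By Lemma 1, its consolidation has margin $\sigma/2$ and obeys the same norm bound. ∎

## Appendix V. Proof of Theorem 2

**Part (i).** Lemma 1 gives strict feasibility, and hence $J(\hat y)\ge V^*$. Let $y^\gamma$ and $\mu^*=(\nu,\lambda)$ be optimal for (6). As $y^\gamma$ minimizes the quadratic function $\mathcal L(\cdot,\mu^*)$,
$$\mathcal L(y,\mu^*)=V_\gamma+F(y-y^\gamma)\quad\text{whenever }x_0=x.\tag{13}$$
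Put $E=\epsilon(V_\gamma+\|\mu^*\|_1)$. At the $\epsilon$-solution $\bar y$, (13) gives $F(\bar y-y^\gamma)\lesssim E$. Consolidation is linear and fixes $y^\gamma$, so Lemma 1 gives $F(\hat y-y^\gamma)\lesssim E$. Subtracting (13) at $\bar y$ from (13) at $\hat y$,
$$J(\hat y)\le F(\bar y)+\nu^Tr(\bar y)+\lambda^T\mathbf G(\bar y-\hat y)+F(\hat y-y^\gamma)\le V_\gamma+O(E).$$
By Lemma 2, $E\lesssim(\epsilon/\sigma)\sqrt{V_\gamma V_{\sigma/2}}$. Therefore
$$\sqrt{J(\hat y)}\le\sqrt{V_\gamma}+O(\epsilon/\sigma)\sqrt{V_{\sigma/2}}.$$
Convexity of $s\mapsto\sqrt{V_s}$ gives $\sqrt{V_\gamma}\le\sqrt{V^*}+(2\gamma/\sigma)\sqrt{V_{\sigma/2}}$, and (10) follows.

**Part (iii).** If Lemma 5(b) applies, Lemma 4 and (4) give $\Theta\lesssim\ell^{\bar n+1/2}$. Otherwise we use Lemma 5(a), which gives
$$\Theta\le1+O\big(N^{\bar n+1/2}/\sqrt{V^*}\big).\tag{14}$$
If $N<c_*\ell$, this is $O(\ell^{\bar n+1/2})$. If $N<c_*\log(1+\|x\|)$, it is $O(1)$ by (4). The remaining case is
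$$N<c_*\tau(x).\tag{15}$$
By Lemma 4, (15) is impossible when $N\ge c_3N_{\min}(x)$ and $c_3$ is large. If all sizes are equal or there is no block, then $\sqrt{V^*}\gtrsim\tau(x)^{\bar n+1/2}$, so (14) and (15) give $\Theta=O(1)$.

**Part (ii).** Again only (15) remains. If Lemma 5(c) applies, then $N^{3/2}\lesssim\tau(x)^{3/2}\lesssim\sqrt{V^*}$ gives $\Theta=O_\sigma(1)$. If $N<c_\sigma\log(1+\|x\|)$, the same follows from (14).

Finally, let $N<c_\sigma\tau'(x)$. If no block has size at least two, then $N=O_\sigma(1)$ and (14) suffices. Otherwise Lemma 4 gives $\sqrt{V^*}\gtrsim\tau'(x)^{\bar n-d+1/2}$, and (14) is $O_\sigma(N^d)$. ∎

## Appendix VI. Proofs of Propositions 1–3

**Proposition 1.** Put $k=\bar n-d\ge2$. Take two chains of integrators, of lengths $k$ and $\bar n$:
$$p_1^+=p_1+u,\quad p_j^+=p_j+p_{j-1},\qquad\eta_1^+=\eta_1+v,\quad\eta_j^+=\eta_j+\eta_{j-1}.$$
The inputs lie in the triangle $\pm u-v\le1$, $v\le1$. Each remaining block is a separate chain with an input in $[-1,1]$, started at zero.

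Let $N=2H$. Let $u^\circ_t=1$ for $t<H$, and $u^\circ_t=-1$ for $H\le t<N$. Let $x$ be the state from which $(u,v)=(u^\circ,0)$ reaches the origin at time $N$. Then $p_1(0)=0$, $p_2(0)=-H^2$, $\eta(0)=0$, and $\sqrt{V^*}\lesssim N^{k+1/2}$.

*Margin.* Consider the sequences $(t/N)^j$, $0\le j<\bar n$, and $u_t^\circ(t/N)^j$, $0\le j<k$. Their normalized Gram matrix converges to that of linearly independent functions on $[0,1]$. For large $N$, there is thus a combination $g$, with $\|g\|_\infty\lesssim1$, such that $g$ is orthogonal to the first family and $g-1$ to the second.

Set $v=\sigma g$ and $u=u^\circ(1-\sigma+v)$. The terminal state of a chain of length $j$ depends on its input only through the moments of degree below $j$. So these inputs also reach the origin. They have margin $\sigma$ for a small fixed $\sigma$.

*Cost.* A trajectory with margin $\gamma$ has $|u_t|\le1-\gamma+v_t$ and a bounded terminal state. Summing forward and backward, respectively,
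$$p_1(t)\le(1-\gamma)t+\eta_1(t),\qquad p_1(t)\le(1-\gamma)(N-t)-\eta_1(t)+O(1).$$
Add the first inequality over $t<H$ and the second over $H\le t<N$. This yields
$$H^2\le(1-\gamma)H^2+2\eta_2(H)+O(N).$$
Hence $\eta_2(H)\ge\gamma H^2/4$ for large $N$. Lemma 4, applied to the state at time $H$, gives $\sqrt{V_\gamma}\gtrsim(\sqrt\gamma N)^{\bar n+1/2}$. ∎

**Proposition 2.** Some row of $D$ is unbounded below on the input set. A negative multiple of it defines a linear function $s(u)$ whose range on that set is $[-1,\infty)$. Margin $\gamma$ implies $s\ge-1+\gamma$. Conversely, each such value is attained with margin $\gamma$ and $\|u\|\lesssim|s|$, by scaling either a minimizer of $s$ or a recession direction. We may thus work with the scalar input $s$.

Let $\alpha=(\sqrt5-1)/2$ and $\theta=2\pi\alpha$, and let $R_\theta$ be the rotation by $\theta$. Put $a_t=(1,\cos t\theta,\sin t\theta)$. The plant is
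$$x^+=A(x+a_0s),\qquad A^{-1}=\tfrac12\operatorname{diag}(1,R_\theta).$$
It is controllable, and its bounded trajectories satisfy
$$x_0=-\sum_{t\ge0}2^{-t}a_ts_t.\tag{16}$$

Let $q<q'<q''$ be large consecutive Fibonacci numbers, and put $N=q''+1$. Let $\mathcal I$ be the short open arc of the unit circle between the angles $0$ and $q\theta$, and let $\varphi$ be its signed length. The continued fraction of $\alpha$ gives three classical facts:

- $|\varphi|$ is of order $1/q$;
- no angle $t\theta$ with $0\le t<q'$ lies in $\mathcal I$;
- $q''\theta\equiv\alpha^2\varphi\pmod{2\pi}$, so this angle lies in $\mathcal I$.

Define the vector $l$ by $l^Ta_t=\cos(\varphi/2)-\cos(t\theta-\varphi/2)$. This quantity vanishes at $t=0,q$, and is negative exactly when $t\theta\in\mathcal I$.

Let $M=cq^32^q$, with $c$ large. Set $s_0=s_q=M-1$, $s_t=-1$ for the other $t<q'$, and $s_t=0$ afterward. Define $x$ by (16). This trajectory is at the origin from time $q'$ on. Since $A^{-1}$ is stable, $\sqrt{V^*}\lesssim\|s\|_2\lesssim M$.

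*Margin.* Write
$$-\tfrac12\sum_{t<q'}2^{-t}a_t=\beta_0a_0+\beta_1a_q+\beta_2a_{q''}.$$
The three angles have mutual distances of order $1/q$, so the determinant of the three vectors is of order $q^{-3}$. Cramer's rule gives $\beta_j=O(q^3)$, and applying $l^T$ gives $\beta_2\ge0$. Add $\frac12$ to every $s_t$ with $t<q'$, and add $\beta_0$, $2^q\beta_1$, $2^{q''}\beta_2$ at the times $0,q,q''$. The sum (16) is unchanged, all inputs are at least $-\frac12$, and the state at time $N$ is zero. So $x$ has margin $\frac12$.

*Cost.* Let $s'$ be the input of a feasible trajectory from $x$, extended by the LQR, with $s_1'\ge-1+\gamma$. By (16),
$$\sum_t2^{-t}(l^Ta_t)(s_t'-s_t)=0.$$
All terms with $t<q'$ are nonnegative. The term $t=1$ is $\gtrsim\gamma$, since $l^Ta_1\to1-\cos\theta>0$. The terms with $t\ge q'$ total $O(2^{-q'}\|s'\|_\infty)$. Thus the square root of the cost is $\gtrsim\gamma2^{q'}$, and
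$$\sqrt{V_\gamma/V^*}\gtrsim\gamma\,2^{q'-q}q^{-3}.$$
The claim follows because $(q'-q)/N\to\alpha^3>1/5$. ∎

**Proposition 3.** From $x_0\in[0,1]$, the input $u=\max\{-1,-2x\}$ gives $x_t=\max\{0,1-2^t(1-x_0)\}$. Since $(1-2\sigma)/(1-\sigma)\le1-\sigma$, scaling shows that $x=1-2\sigma$ has margin $\sigma$. The same input gives $V^*\lesssim\log(1/\sigma)$.

The optimal states are nonnegative, because stopping at zero instead of crossing it is feasible and cheaper. The costates therefore satisfy $p_N\ge0$ and $p_t=x_t+2p_{t+1}$ for $1\le t<N$. Hence $p_1\ge2^{t-1}x_t$ for these $t$. Moreover, $x_t\ge1-2^{t+1}\sigma\ge\frac12$ as long as $2^t\le1/(4\sigma)$, so $p_1\gtrsim1/\sigma$.

By stationarity in $u_0$, the multiplier of $-u_0\le1$ is at least $p_1-1$. Duality then gives $V_\gamma-V^*\ge\gamma(p_1-1)\gtrsim\gamma/\sigma$. ∎
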